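# Model-free spatial prediction without a nugget: asymptotic validity and Kriging efficiency from local self-similarity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local spatial conformal prediction is justified at a fixed location by the approximate exchangeability of nearby responses. That property holds when a nugget dominates, but fails when spatial dependence persists at small scales. We ask only that the process, after polynomial detrending and rescaling, have *some* local limit with joint densities. Such a limit is automatically self-similar, so a predictor can be trained and calibrated on magnified copies of the target and its neighbors. At almost every location with a local limit, this yields intervals with asymptotically nominal coverage on any fixed infill design. No stationarity, mixing or moment condition is needed, although for a non-ergodic limit the number of copies must tend to infinity after the sample size. We then consider smoothly deformed and transformed Gaussian processes with a power-law spectral tail and smoothness below a known bound. On locally regular designs, as first the sample size and then the number of neighbors grow, the same method reproduces the oracle interval computed from the true law and all of the data. If local limits are not assumed, no method can combine this efficiency with validity, even for stationary Gaussian processes on a grid.

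## 1 Introduction

A spatial analyst usually needs a prediction interval at a particular place, from a network of sites that is already in position. Kriging supplies the best interval when the process is Gaussian with known covariance. Conformal prediction (Vovk et al., 2005) needs no model, but its guarantee rests on exchangeability. It is natural to ask whether one method can be valid at a fixed location without a model, and yet as sharp as Kriging with the true model.

Mao, Martin and Reich (2024) took the first step. They showed that, under infill asymptotics, a continuous signal combined with locally independent noise is approximately exchangeable near the target. Their local spatial conformal prediction (LSCP) is therefore asymptotically valid. The noise is essential: in their limit the signal is constant and the nugget accounts for all remaining variation. The theory does not cover a Matérn process without a nugget, the basic example of spatial interpolation (Stein, 1999).

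Later work obtains guarantees from other sources. Jiang and Xie (2024) assume random locations and stationary mixing errors. Luo (2026) assumes a known probability sampling design and controls coverage on average over unobserved units. Sen and Saha (2026) obtain exact coverage on any design, and oracle efficiency under further conditions, when the working covariance is correct and the residuals are elliptical. On the model-based side, Putter and Young (2001) study Kriging with an estimated covariance. Bevilacqua and Araya (2026) show that, for transformed Gaussian fields, efficient point prediction need not come with Gaussian prediction errors. None of these results gives pointwise validity on a fixed design when the small-scale dependence is unknown and does not vanish.

The obstacle is geometric. Without a nugget, the law of a prediction error depends on how the target sits among its neighbors, and that arrangement may occur nowhere in the data. On a square grid, for instance, no observed site is the center of a cell. A *magnified* version of the arrangement, however, occurs approximately everywhere. If the rescaled process converges at all, then the law of its detrended and normalized values is asymptotically unaffected by magnification. This leads to *magnified spatial conformal prediction* (MSCP), for which we prove three results.

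1. MSCP has asymptotically nominal coverage at almost every location where a local limit with joint densities exists (Theorem 1). The limit may be non-Gaussian, anisotropic or heavy-tailed. It may also be non-ergodic, provided the number of copies grows after the sample size. Any fixed infill design is allowed, with suitably chosen neighbors.
2. With increasingly fine conditioning on the neighbors, MSCP recovers the conditional quantiles of the local limit, when these are unique (Theorem 2).
3. For deformed and transformed Gaussian processes of Matérn type, with smoothness below a known bound and a locally regular design, MSCP approaches the full-data oracle interval as the number of neighbors grows (Theorem 3). No constant factor is lost, although the smoothness, anisotropy, deformation and transformation are all unknown.

Proposition 2 shows that stationarity and Gaussianity cannot take the place of the local limit.

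Several ingredients are borrowed. Local limits are the tangent fields of Falconer (2002), who proved that they are self-similar and, almost everywhere, have stationary increments. Shen, Stoev and Hsing (2022) extended this to the higher-order increments of Matheron (1973). Our Proposition 1 adapts Falconer's density argument. Learning an interpolator at a coarse scale and applying it at a finer one is familiar in image processing (Li and Orchard, 2001; Glasner et al., 2009) and in geostatistical simulation (Mariethoz et al., 2011). To our knowledge, the coverage and oracle theory given here is new.

Section 2 introduces local limits. Section 3 presents the method and its validity, Section 4 treats efficiency, and Section 5 discusses limitations. Examples of processes and designs are in the Appendix, and proofs are in the Supplementary Materials.

## 2 Background

### 2.1 Prediction at a fixed location

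Let $Y$ be a real-valued process on $\mathbb R^d$, $d\ge1$. We observe it on a finite deterministic design $\mathcal S_n$ and wish to predict $Y(s^\star)$, where $s^\star\notin\mathcal S_n$. The designs are *infill* if their fill distance in some neighborhood of $s^\star$ tends to zero.

LSCP ranks the standardized Kriging residual at $s^\star$ among the leave-one-out residuals at nearby sites. To see what can go wrong without a nugget, let $Y$ be fractional Brownian motion on the line with exponent $\kappa$. Take a regular grid, a target midway between two sites, and Brownian motion as the working model. The target's standardized residual then has $2^{1-2\kappa}$ times the variance of a typical calibration residual. As the calibration set grows, the coverage tends to
$$2\Phi\big(2^{\kappa-1/2}z_\alpha\big)-1,$$
where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha/2)$. For $\kappa=1/4$, a nominal 90% interval covers about 83% of the time, however fine the grid.

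### 2.2 Local limits

Fix an integer $p\ge0$. Let $\mathcal P$ be the space of polynomials of degree at most $p$, and $d_p$ its dimension. A *contrast* is a finitely supported signed measure that annihilates $\mathcal P$; we use the same word for its value on a process. A *configuration* is a list of more than $d_p$ distinct points on which no nonzero member of $\mathcal P$ vanishes identically. The distance $\|x-x'\|$ between two lists is the largest distance between corresponding points.

The *shape* $\mathrm{sh}(y;x)$ of a function $y$ on a configuration $x$ is its vector of least squares residuals from $\mathcal P$, scaled to unit length. It is set to zero if the residuals vanish.

We say that $Y$ has **local limit** $T$ at $s^\star$ if the following two conditions hold.

- There are possibly random $a_r>0$ and $P_r\in\mathcal P$ such that the localized process
$$\widetilde Y_r(\cdot)=\{Y(s^\star+r\,\cdot)-P_r(\cdot)\}/a_r$$
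satisfies $\widetilde Y_r(x')\to T(x)$ in distribution as $r\to0$ and $x'\to x$, for every finite list $x$ of distinct points.
- Any finitely many linearly independent contrasts of $T$ have a joint density.

Neither $T$ nor the normalization is assumed known. The exchangeable limits of Mao et al. correspond to $a_r=1$ and $P_r=0$; see Appendix A.1.

Write $\Lambda_r(s,x)$ for the law of $\mathrm{sh}(Y;s+rx)$ and $\Lambda(x)$ for the law of $\mathrm{sh}(T;x)$. The continuous mapping theorem gives
$$\Lambda_r(s^\star,x')\to\Lambda(x)\qquad\text{as } r\to0,\ x'\to x. \tag{1}$$
By a diagonal argument, $\Lambda$ is continuous in $x$.

Call $s^\star$ **typical** if most nearby base points behave in the same way. Precisely, for every configuration $x$ and every $\eta>0$ there must be an $r_0>0$ and a set $A$ of outer Lebesgue density one at $s^\star$ such that
$$\pi\{\Lambda_r(s,x'),\Lambda(x)\}\le\eta\qquad\text{for all } s\in A,\ r\le r_0,\ \|x'-x\|\le r_0, \tag{2}$$
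where $\pi$ is the Prokhorov metric.

**Proposition 1.** *For any process $Y$, the locations that have a local limit but are not typical form a Lebesgue null set. At a typical location, $\Lambda(ax+v)=\Lambda(x)$ for every configuration $x$, every $a>0$ and every $v\in\mathbb R^d$.*

Finally, call $T$ *ergodic* if every event determined by its shapes and invariant under integer translations has probability zero or one.

## 3 Magnified spatial conformal prediction

### 3.1 MSCP algorithm

**Step 1: the stencil.** Choose $k\ge d_p+2$ sites $s_1,\dots,s_k\in\mathcal S_n$ near $s^\star$ that form a configuration. The main choice is the $k$ nearest neighbors. Put $h=\max_i\|s_i-s^\star\|$. The *stencil* is $u=(u_0,\dots,u_k)$, where $u_0=0$ and $u_i=(s_i-s^\star)/h$.

**Step 2: magnified copies.** Choose an integer $N\ge1$ and a nonempty finite set $J$ of nonnegative integers. Let $\mathcal V_N=\{v\in\mathbb Z^d:N<\|v\|_\infty\le2N\}$. For each $(j,v)\in J\times\mathcal V_N$, form the list
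$$s^\star+2^jh(3v+u_i),\qquad i=0,\dots,k, \tag{3}$$
and move each point to its nearest site in $\mathcal S_n$. This gives $m=|J|\,|\mathcal V_N|$ fully observed copies. The *matching error* $\varepsilon$ is the largest displacement, measured in units of $2^jh$ for copies at level $j$. It depends only on the design.

**Step 3: detrending.** Put $q=k-d_p$. Let the columns of the $k\times q$ matrix $B$ be an orthonormal basis for the least squares residual space at $(u_1,\dots,u_k)$. Given a list $x=(x_0,\dots,x_k)$ and a function $y$, fit $\widehat P\in\mathcal P$ by least squares at $x_1,\dots,x_k$, and define
$$e_0=y(x_0)-\widehat P(x_0),\qquad e'=B^\top\big(y(x_i)-\widehat P(x_i)\big)_{i=1}^k,\qquad e=(e_0,e').$$
Set $\theta(y;x)=e/\|e\|$, and call $w=e'/\|e'\|$ the *pattern* of the neighbors. Applying this to $Y$ at the actual sites of the copies gives $\theta_1,\dots,\theta_m$, with empirical distribution $\widehat Q$. Applying it at $(s^\star,s_1,\dots,s_k)$ gives $\widehat P_\star$, $e'_\star$, $w_\star$ and $\theta_\star$, of which only the last is unobserved.

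**Step 4: learning the Kriging weights.** The scales of the copies are unknown, so we estimate their covariance from directions alone. For a positive definite matrix $\Sigma$, let
$$\Psi(\Sigma)=\mathsf E\big(\xi\xi^\top/\|\xi\|^2\big),\qquad \xi\sim\text{Normal}(0,\Sigma).$$
This is the spatial sign covariance map, studied for example by Dürre, Tyler and Vogel (2016).

**Lemma 1.** *$\Psi$ is a homeomorphism of the set of positive definite matrices of trace one onto itself.*

Define $\widehat\Sigma=\Psi^{-1}(m^{-1}\sum_i\theta_i\theta_i^\top)$. Partitioning matrices according to $(e_0,e')$, let
$$\Delta(\Sigma,e)=\frac{e_0-\Sigma_{01}\Sigma_{11}^{-1}e'}{(e'^\top\Sigma_{11}^{-1}e')^{1/2}},\qquad \delta_i=\Delta(\widehat\Sigma,\theta_i). \tag{4}$$
These signed non-conformity scores are studentized Kriging residuals. At the target, $\delta_\star=\{Y(s^\star)-\hat\mu\}/\hat\sigma$, where
$$\hat\mu=\widehat P_\star(s^\star)+\widehat\Sigma_{01}\widehat\Sigma_{11}^{-1}e'_\star,\qquad \hat\sigma=\big(e_\star'^{\top}\widehat\Sigma_{11}^{-1}e'_\star\big)^{1/2}.$$

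**Step 5: calibration.** Fix an integer $\ell\ge0$. If $\ell=0$, all patterns belong to one cell. Otherwise the cells are the dyadic cubes of side $2^{-\ell}$, used as in Mondrian conformal prediction (Vovk et al., 2005). Let $\hat t_\beta$ be the empirical $\beta$-quantile of the $\delta_i$ among copies whose pattern lies in the cell of $w_\star$. Return
$$\Gamma^\alpha=\big[\hat\mu+\hat\sigma\,\hat t_{\alpha/2},\ \hat\mu+\hat\sigma\,\hat t_{1-\alpha/2}\big]. \tag{5}$$
If any step is undefined, return $\mathbb R$.

### 3.2 Theoretical validity of MSCP

We require that the stencils not degenerate.

**(S)** The number $k$ is fixed and $h\to0$. Every limit point $u$ of the stencils consists of distinct points, and $(u_1,\dots,u_k)$ is a configuration.

There are two ways to let the number of copies grow.

- **Regime A (any local limit).** Take $J=\{N,\dots,2N\}$, and suppose that $\lim_N\limsup_n\varepsilon=0$. Write $\operatorname{Limsup}$ for $\limsup_N\limsup_n$.
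- **Regime B (ergodic local limit).** Take any $N=N_n\to\infty$ and $J=J_n$ for which $\varepsilon\to0$ and $N2^{\max J}h\to0$. A single level of magnification is allowed. Write $\operatorname{Limsup}$ for $\limsup_n$.

Regime A takes limits in the same order as Theorem 2 of Mao et al. (2024). Appendix A.2 shows that (S) and the design requirements of both regimes can be met on every infill design.

**Theorem 1.** *Suppose that $Y$ has a local limit at a typical location $s^\star$ and that (S) holds. Then for every $\alpha\in(0,1)$ and $\ell\ge0$, in either regime,*
$$\operatorname{Limsup}\big|\mathsf P\{Y(s^\star)\in\Gamma^\alpha\}-(1-\alpha)\big|=0.$$

The probability is over the process alone, with the sites and target held fixed. The exceptional null set in Proposition 1 does not depend on the design. The Gaussian calculation in Step 4 need not be correct for the theorem to hold.

The copies are generally not exchangeable with the target, even in the limit. Instead, the proof shows that $\widehat Q$ converges to a possibly random law $Q$, and that $\theta_\star$ is asymptotically a draw from that same $Q$. Specifically, $Q$ is the conditional law of $\theta(T;u)$ given the shape events invariant under $x\mapsto2x$ and $x\mapsto x+3v$, $v\in\mathbb Z^d$. It is nonrandom when $T$ is ergodic.

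## 4 Theoretical efficiency of MSCP

### 4.1 General local limits

Suppose that the stencils and the matrices $B$ converge, and let $\theta$, $e$ and $w$ refer to $T$ on the limit stencil. An oracle who knows $Q$ and sees the pattern $w$ would report the conditional $\alpha/2$ and $1-\alpha/2$ quantiles of $e_0/\|e'\|$ given $(w,Q)$. Denote the resulting interval by $\Gamma_T$, and identify intervals with their pairs of endpoints.

**Theorem 2.** *In the setting of Theorem 1, suppose that the stencils and matrices $B$ converge, and that the two conditional quantiles are almost surely unique. Let $\pi_\ell$ be the Prokhorov distance between the laws of*
$$\Big(\theta_\star,\ \frac{\Gamma^\alpha-\widehat P_\star(s^\star)}{\|e'_\star\|}\Big)\qquad\text{and}\qquad(\theta,\Gamma_T).$$
*Then $\lim_{\ell\to\infty}\operatorname{Limsup}\pi_\ell=0$.*

Thus the cells capture nonlinear dependence and conditional skewness that a linear predictor misses.

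### 4.2 Comparison with the full-data oracle

We next compare MSCP with an oracle who knows the law of $Y$ and uses every observation. Let
$$Y(s)=\psi\big(s,Z(g(s))\big). \tag{6}$$
Here $g$ is a smooth diffeomorphism of $\mathbb R^d$, as in Sampson and Guttorp (1992), and $\psi$ is smooth with $\partial_z\psi>0$. The process $Z$ is centered, stationary and Gaussian. For some $0<\kappa<p+1$, its spectral density satisfies
$$f(\omega)\asymp(1+\|\omega\|)^{-2\kappa-d},\qquad t^{2\kappa+d}f(t\omega)\to f_0(\omega)\quad\text{as } t\to\infty,\text{ for a.e. }\omega. \tag{7}$$
This class contains the anisotropic Matérn processes with smooth mean and positive smooth variance functions, and their log-Gaussian versions. It also contains the nugget-free Scenario 8 of Mao et al. (2024).

Call the designs **locally regular** if there are $\rho_n\to0$ and $C<\infty$ with the following property. Every subsequence of the sets $(\mathcal S_n-s^\star)/\rho_n$ has a further subsequence whose counting measures converge vaguely to that of a locally finite set $\mathcal X$ satisfying
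$$0\notin\mathcal X,\qquad \operatorname{dist}(x,\mathcal X)\le C(1+\|x\|)^{1/2}\quad\text{for all }x. \tag{8}$$
This holds whenever, near $s^\star$, the fill distance of $\mathcal S_n$ and the minimum separation of $\mathcal S_n\cup\{s^\star\}$ vanish at the same rate.

Let $\Gamma^{\rm or}_n$ be the equal-tailed $100(1-\alpha)\%$ interval of the true conditional law of $Y(s^\star)$ given all of the data. For an interval $\Gamma$, let $\operatorname{err}(\Gamma)$ be the larger of its two endpoint distances from $\Gamma_n^{\rm or}$, divided by the width of $\Gamma_n^{\rm or}$.

**Theorem 3.** *Under (6) and (7), every location is typical and has an ergodic local limit. Suppose that the designs are locally regular, and run MSCP with the $k$ nearest neighbors and $\ell=0$. Then, in either regime,*
$$\lim_{k\to\infty}\operatorname{Limsup}\mathsf P\{\operatorname{err}(\Gamma^\alpha)>\eta\}=0\qquad\text{for every }\eta>0.$$

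The oracle width is of order $\rho_n^\kappa$. MSCP matches this rate, the constant in front of it and the center of the interval. It uses no information about $\psi$, $g$ or $f$ beyond the bound $\kappa<p+1$.

### 4.3 The local limit cannot be dropped

One might hope that stationarity and two-sided spectral bounds would suffice. They do not, for any method.

**Proposition 2.** *Let $s^\star=0$ and $\mathcal S_n=n^{-1}\{\mathbb Z^d+(\tfrac12,\dots,\tfrac12)\}\cap[-1,1]^d$. Fix $\alpha$ and a Matérn spectral density $f$ with smoothness $\kappa$. There is a $c>0$ with the following property. Suppose that intervals $\Gamma_n$, computed from the data, satisfy*
$$\limsup_n\mathsf P\{\operatorname{err}(\Gamma_n)>c\}<c$$
*for every centered stationary Gaussian process obeying (7). Then, for some centered stationary Gaussian process with spectral density between $f/2$ and $3f/2$,*
$$\liminf_n\mathsf P\{Y(0)\in\Gamma_n\}\le1-\alpha-c.$$

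## 5 Discussion

Local exchangeability is one kind of local limit, and the special form of that limit is not needed for valid prediction. The existence of a limit supplies enough symmetry to learn the law of a prediction error from arrangements of sites at other scales. In the Gaussian-based models of Section 4.2, doing so costs nothing asymptotically.

The results have limitations. They are asymptotic and hold process by process, without a rate. In particular, the uniform $O(m^{-1})$ term that Mao et al. obtain under exchangeability has no counterpart here. Regime A uses windows that grow exponentially in $N$, and fine cells are costly when $k$ is large. The version intended for applications is therefore Regime B with one level and $\ell=0$. We have not studied it numerically, and a data-driven choice of $k$ remains open. Covariates are covered only through a prespecified regression whose residual process has a local limit.

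## Appendix

### A.1: Processes with local limits

Suppose that $Y(s)=\psi(L(s),E(s))$, as in Mao et al. (2024). Here $\psi$ is continuous, $L$ is continuous in probability at $s^\star$, and $E$ is iid and independent of $L$. If $\psi(l,E(s))$ has a density for almost every value $l$ of $L(s^\star)$, then $T(x)=\psi(L(s^\star),E(x))$ is a local limit. The same limit is obtained along any base points $s\to s^\star$, so $s^\star$ is typical. This limit need not be ergodic, but Regime A applies.

A second class consists of the stochastically continuous self-similar processes with stationary increments whose linearly independent contrasts have joint densities. Their shape laws do not depend on location or scale, so every location is typical. Fractional Brownian fields and symmetric stable Lévy processes are examples.

### A.2: Designs

Consider any infill designs, with local fill distance $\gamma_n\to0$. Scale a fixed nondegenerate stencil by $\gamma_n^{1/2}$, center it at $s^\star$, and move its other points to the nearest sites. Then (S) holds and $\varepsilon=O(\gamma_n^{1/2})$. This meets the requirements of Regime A, and those of Regime B with $J=\{0\}$ and $N_n=\lceil\gamma_n^{-1/4}\rceil$.

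For locally regular designs, the $k$ nearest neighbors can be used once $k$ is large. The limit sets $\mathcal X$ form a compact family, so their numbers of points in any fixed ball are bounded. By (8), one fixed ball contains a configuration from each of them. Hence (S) holds for all large $k$, and $h\asymp\rho_n$. With $J=\{N,\dots,2N\}$, (8) also gives
$$\limsup_n\varepsilon=O\{(N2^{-N})^{1/2}\}.$$
Thus Regime A applies. A diagonal choice of $N_n$, depending only on the designs, meets the requirements of Regime B.

## Supplementary materials

### Proofs from Sections 2–3

#### Proof of Proposition 1

Let $O$ range over a countable base of open sets of configurations, $\Lambda'$ over a countable dense set of laws of the matching dimension, and $\eta,r_0$ over the positive rationals. For each choice, put
$$A=\{s:\ \pi\{\Lambda_r(s,x'),\Lambda'\}\le\eta\ \text{ for all } x'\in O,\ r\le r_0\}.$$
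The Lebesgue density theorem, applied to a measurable hull, shows that $A$ has outer density one at almost all of its points. Discard the countably many exceptional null sets.

Suppose that $s^\star$ remains and has a local limit. Given $x$ and a rational $\eta$, choose $\Lambda'$ within $\eta/2$ of $\Lambda(x)$. By (1), there are $O\ni x$ and $r_0$ for which $s^\star\in A$. After $r_0$ is reduced, (2) holds with $2\eta$ in place of $\eta$. Hence $s^\star$ is typical.

Dilation invariance follows from (1) and the identity $\Lambda_r(s^\star,ax)=\Lambda_{ar}(s^\star,x)$. For translation invariance, take $A$ and $r_0$ as in (2). When $r$ is small, the ball with center $s^\star+rv$ and radius $rr_0$ contains some $s\in A$. Then $s^\star+r(x+v)=s+rx'$ with $\|x'-x\|\le r_0$. Letting $r\to0$ gives $\pi\{\Lambda(x+v),\Lambda(x)\}\le\eta$, and $\eta$ is arbitrary. ∎

#### Proof of Lemma 1

The map $\Psi$ commutes with orthogonal conjugation. If $\Sigma$ is proportional to $\operatorname{diag}(e^{t_i})$, then $\Psi(\Sigma)=\operatorname{diag}\{\nabla H(t)\}$, where
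$$H(t)=\mathsf E\log\sum_ie^{t_i}\zeta_i^2$$
and the $\zeta_i$ are iid standard normal. On the hyperplane $\sum_it_i=0$, the function $H$ is strictly convex and satisfies $H(t)\ge\max_it_i+\mathsf E\log\zeta_1^2$. Hence, for each probability vector $b$ with positive entries, $H(t)-b^\top t$ has a unique minimizer there. Since the entries of $\nabla H$ also sum to one, this minimizer is the unique solution of $\nabla H(t)=b$ on the hyperplane. This proves surjectivity.

By symmetry and uniqueness, $b_i=b_j$ implies $t_i=t_j$. Any preimage of a matrix is therefore scalar on each eigenspace of that matrix, with uniquely determined values. This proves injectivity.

Finally, $\Psi$ is continuous on the compact set of positive semidefinite matrices of trace one, and it maps singular matrices to singular matrices. So its inverse is continuous on the positive definite ones. ∎

#### A law of large numbers for magnified copies

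If $\varepsilon\le1/4$, then in the coordinates $(s-s^\star)/h$ the copy $(j,v)$ lies in the ball with center $3\cdot2^jv$ and radius $\frac54\,2^j$. These balls are disjoint from each other and from the unit ball. By (S), when $\varepsilon$ is small enough and $n$ is large, the points within each copy are also separated and the last $k$ form a configuration. The same is true of limits of copies.

Consider finitely many disjoint lists of this kind, with union $x$. Their vectors $\theta(y;\cdot)$ are functions of $(\mathrm{sh}(y;x),x,B)$. These functions are continuous wherever none of the vectors $e$ vanishes, which is almost surely so for $T$. By (1) and Proposition 1, we obtain the following fact.

**(F)** The joint law of these vectors for $Y$ at $s^\star+rx'$, computed with a matrix $B'$, converges to their joint law for $T$ at $x$ as $(r,x',B')\to(0,x,B)$. The latter law is continuous in $(x,B)$ and invariant under $x\mapsto ax+v$.

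Realize $T$ on its canonical space, and let $\mathcal F$ be the $\sigma$-field generated by its shapes. Finitely many shapes are determined by the shape on the union of their configurations. Hence, by Proposition 1, translations and dilations preserve probabilities on $\mathcal F$. Let $U$ and $V_v$ be the unitary operators on $L^2(\mathcal F)$ induced by $T\mapsto T(2\,\cdot)$ and $T\mapsto T(\cdot+3v)$, $v\in\mathbb Z^d$. Let $\mathcal I$ be the $\sigma$-field of events that are almost surely invariant under all of these maps.

**Lemma 2.** *Assume the conditions of Theorem 1, and let $c_{n,N}$ be any bounded array. There is a sequence of indices along which $c_{n,N}\to\operatorname{Limsup}c_{n,N}$, the stencils and matrices converge to some $(u,B)$, and*
$$(\theta_\star,\widehat Q)\to(\theta,Q)\quad\text{in distribution},$$
*where $\theta=\theta(T;u)$ and $Q$ is the conditional law of $\theta$ given $\mathcal I$.*

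*Proof.* Let $\phi$ be a continuous function on the unit sphere with $|\phi|\le1$. Once $(u,B)$ has been identified, write $F=\phi(\theta)$. A *block* is a translate of $K=\{1,\dots,L\}^d$. All but a fraction $O(L/N)$ of $\mathcal V_N$ can be partitioned into blocks.

*Regime A: reduction to $T$.* Choose $N_l\to\infty$ attaining the outer upper limit. For each $l$, choose a subsequence of $n$ attaining the inner one, along which the matrix and all normalized sites converge. By (F), we can pick $n_l$ so far along it that two things hold. The number $c_{n_l,N_l}$ is within $1/l$ of the inner upper limit, and the law of $(\theta_\star,\widehat Q)$ is within $1/l$ of its counterpart for $T$ at the limiting sites.

Pass to a subsequence on which the limiting stencils and matrices $(u^l,B^l)$ converge to some $(u,B)$. It remains to treat $T$ on copies of $u$ whose relative errors tend uniformly to zero.

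*Regime A: exact copies.* The average of $\phi$ over exact copies of $u$ is
$$\bar F_N=\frac1{N+1}\sum_{j=N}^{2N}U^j\Big(\frac1{|\mathcal V_N|}\sum_{v\in\mathcal V_N}V_vF\Big).$$
Let $\Pi_1$ project onto the vectors fixed by all $V_v$, and $\Pi_2$ onto those fixed by $U$. Two applications of the mean ergodic theorem give $\bar F_N\to\Pi_2\Pi_1F$ in $L^2$.

The relation $V_vU^{-1}=U^{-1}V_{2v}$ shows that $U^{-1}$ preserves the range of $\Pi_1$. Since $\Pi_2$ is also the limit of averages of powers of $U^{-1}$, the vector $\Pi_2\Pi_1F$ is fixed by $U$ and by every $V_v$. It has the same inner product as $F$ with every such invariant vector. Consequently
$$\bar F_N\to\mathsf E(F\mid\mathcal I)=\int\phi\,dQ\quad\text{in }L^2. \tag{9}$$

*Regime A: inexact copies.* For $v\in K$, let $\widetilde F_v$ be the value of $\phi$ on a perturbation of $u+3v$, computed with a perturbation of $B$. If $v\ne v'$, each of the four terms in
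$$\mathsf E\{(\widetilde F_v-V_vF)(\widetilde F_{v'}-V_{v'}F)\}$$
involves two disjoint lists. By (F), this expectation tends to zero, uniformly, with the size of the perturbations. Each diagonal term is at most 4. Thus
$$\Big\|L^{-d}\sum_{v\in K}(\widetilde F_v-V_vF)\Big\|_2\le2L^{-d/2}+o(1).$$
By invariance, the same bound holds for every block at every level. Average over the blocks and levels, and let $l\to\infty$ and then $L\to\infty$. This shows that (9) also holds for the inexact copies.

*Regime A: the target.* For fixed $M$, the copies entering $\bar F_M$ avoid the unit ball. So (F) gives
$$(\theta(T;u^l),\bar F_M)\to(\theta,\bar F_M)\quad\text{in distribution},$$
where the first coordinate is computed with $B^l$. By (9) and the preceding step, the $L^2$ distance between $\bar F_M$ and the inexact average vanishes as $l\to\infty$ and then $M\to\infty$. Hence the target vector and the inexact average converge jointly to $(\theta,\int\phi\,dQ)$. The argument applies to finitely many $\phi$ at once, which proves the claim because the sphere is compact.

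*Regime B.* Choose a subsequence attaining the upper limit along which the stencils and matrices converge. By dilation invariance, $T$ is also ergodic under $3\mathbb Z^d$, so $Q$ is nonrandom. By (F), it suffices to show that $\int\phi\,d\widehat Q\to\mathsf EF$ in probability.

Given $\eta'>0$, the mean ergodic theorem provides an $L$ with
$$\mathsf E\Big|L^{-d}\sum_{v\in K}V_vF-\mathsf EF\Big|<\eta'.$$
Let $x$ be the union of the lists $u+3v$, $v\in K$. By the continuous mapping theorem, there is an $\eta>0$ such that this expectation stays below $2\eta'$ when the law of the shape, the sites and the matrix each change by at most $\eta$. Take $A$ and $r_0\le\min(1,\eta)$ from (2).

At level $j$, put $r=2^jh$. Call the block $v_0+K$ *good* if the ball with center $s^\star+3rv_0$ and radius $rr_0/2$ meets $A$. The balls of the other blocks are disjoint, avoid $A$, and lie within distance $O(Nr)$ of $s^\star$. Since $Nr\to0$ uniformly in $j$, their total volume is $o\{(Nr)^d\}$. There are therefore $o(N^d)$ of them, uniformly in $j$.

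For large $n$, the sites of a good block have the form $s+rx'$ with $s\in A$, $r\le r_0$ and $\|x'-x\|\le r_0$. Its average is then within $2\eta'$ of $\mathsf EF$ in $L^1$. Averaging over the blocks and levels, and letting $\eta'\to0$, completes the proof. ∎

#### Proof of Theorem 1

Apply Lemma 2 to the absolute coverage error. In the limit, the conditional law of $\theta$ given $Q$ is $Q$.

We first exclude ties. Let $M$ be a nonzero symmetric matrix that is a measurable function of $Q$. We claim that
$$\mathsf P(\theta^\top M\theta=0)=0. \tag{10}$$
Put $\theta^v=\theta(T;u+3v)$ for $v\in\mathbb Z^d$. Since $Q$ is invariant, the events $\{\theta^{v\top}M\theta^v=0\}$ all have the same probability. If it were positive, infinitely many of them would occur with positive probability. But any finitely many of the corresponding vectors $e$ have a joint density. So, almost surely, any $(q+1)(q+2)/2$ of the matrices $\theta^v\theta^{v\top}$ span the symmetric matrices, because the relevant determinant is a nonzero polynomial. This contradicts $M\ne0$ and proves (10).

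Three almost sure consequences follow.

- The matrix $S=\int\vartheta\vartheta^\top Q(d\vartheta)$ is nonsingular. To see this, take $M$ to be the projection onto its kernel when that kernel is nontrivial, and the identity otherwise. Put $\Sigma=\Psi^{-1}(S)$.
- The law $Q$ gives no mass to $\{e'=0\}$ or to cell boundaries. Since $q\ge2$, these lie in zero sets of finitely many nonzero quadratic forms.
- The score $\Delta(\Sigma,\cdot)$ has no atoms under $Q$. Every atom is a quantile $t$ of some rational order, and each such quantile is a measurable function of $Q$. Squaring the equation $\Delta(\Sigma,e)=t$ gives a quadratic form in which $e_0^2$ has coefficient one.

By Skorokhod's theorem, assume that the convergence in Lemma 2 is almost sure. Lemma 1 gives $\widehat\Sigma\to\Sigma$. Almost surely, $w$ is interior to a cell of positive $Q$-mass, and $w_\star$ eventually lies in that cell.

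Let $H_\ell$ be the distribution function of $\Delta(\Sigma,\cdot)$ under $Q$ conditioned on that cell, and let $\widehat H$ be its empirical counterpart from Step 5. The continuous mapping theorem gives $\widehat H\to H_\ell$ weakly. The convergence is uniform because $H_\ell$ is continuous. Hence both $\widehat H(\delta_\star)$ and $\widehat H(\delta_\star-)$ converge to $H_\ell\{\Delta(\Sigma,\theta)\}$. Given $Q$ and the cell, this limit is uniform on $(0,1)$.

Coverage occurs exactly when $\widehat H(\delta_\star)\ge\alpha/2$ and $\widehat H(\delta_\star-)<1-\alpha/2$. Its probability therefore tends to $1-\alpha$. ∎

### Proofs from Section 4

#### Proof of Theorem 2

For fixed $\ell$, apply Lemma 2 to $\pi_\ell$ and use the coupling above. The sequence $\hat t_\beta$ is bounded, and each of its limit points is a $\beta$-quantile of $H_\ell$.

The dyadic cells generate $\sigma(w)$. By martingale convergence, almost surely and for every rational $t$,
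$$H_\ell(t)\to\mathsf P\{\Delta(\Sigma,\theta)\le t\mid w,Q\}\qquad\text{as }\ell\to\infty.$$
By (4), $e_0/\|e'\|$ is an increasing affine function of $\Delta(\Sigma,\theta)$, with coefficients continuous in $(w,\Sigma)$. So the limiting conditional law has unique quantiles at $\beta=\alpha/2$ and $\beta=1-\alpha/2$, and all $\beta$-quantiles of $H_\ell$ converge to them. The affine function maps these two quantiles to the endpoints of $\Gamma_T$. Evaluated at $(w_\star,\widehat\Sigma)$, it maps the two values $\hat t_\beta$ to the normalized endpoints of $\Gamma^\alpha$. The result follows. ∎

#### A screening lemma

Theorem 3 requires that distant observations add little information. Stein (2002) proved such a screening effect on lattices. We need a version for irregular designs in which the local predictor is constrained to reproduce polynomials.

Put $b=\kappa+d/2$ and $f_r(\omega)=r^{-2b}f(\omega/r)$. By (7),
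$$f_r\asymp(r+\|\omega\|)^{-2b},\qquad f_r\to f_0\asymp\|\omega\|^{-2b}\quad\text{a.e.}$$
Write $\hat\nu(\omega)=\int e^{i\omega\cdot x}\nu(dx)$ and $\|\nu\|_r^2=\int|\hat\nu|^2f_r$, for $r\ge0$.

**Lemma 3.** *Let $r_n\to0$, and let finite sets $\mathcal X_n\not\ni0$ converge vaguely to a locally finite set $\mathcal X$ satisfying (8). Among signed measures on $\mathcal X_n\cup\{0\}$ with unit mass at $0$, let $\nu_n$ minimize $\|\cdot\|_{r_n}$. Let $\sigma_\infty$ be the infimum of $\|\cdot\|_0$ over the set $\mathcal C$ of contrasts on $\mathcal X\cup\{0\}$ with unit mass at $0$. Then*
$$\|\nu_n\|_{r_n}\to\sigma_\infty\in(0,\infty).$$
*Moreover, $\nu_n$ converges as a distribution to a measure $\nu$ on $\mathcal X\cup\{0\}$ that depends only on $(\mathcal X,f_0)$ and has $\|\nu\|_0=\sigma_\infty$.*

*Proof. Upper bound.* By (8), $\mathcal X$ contains a configuration, so $\mathcal C$ is nonempty. Any member of $\mathcal C$ is a limit of contrasts on $\mathcal X_n\cup\{0\}$ with unit mass at $0$: move its atoms, and correct the moments on a configuration. The transforms of these contrasts are bounded by a constant times $\min(1,\|\omega\|^{p+1})$. Since $0<\kappa<p+1$, dominated convergence gives $\limsup\|\nu_n\|_{r_n}\le\sigma_\infty<\infty$.

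*Weak limits.* The functions $\hat\nu_n$ are bounded in $L^2$ with weight $(1+\|\omega\|)^{-2b}$. Every subsequence therefore has a further one converging weakly to some $\hat\nu$, and then $\nu_n\to\nu$ as tempered distributions. Testing against bump functions shows that the individual weights converge. Thus $\nu$ is a measure on $\mathcal X\cup\{0\}$ with unit mass at $0$.

On each annulus centered at the origin, $f_{r_n}\to f_0$ boundedly. Weak lower semicontinuity, followed by exhaustion with annuli, gives
$$0<\|\nu\|_0\le\liminf\|\nu_n\|_{r_n}$$
along this subsequence. It now suffices to show that $\nu$ lies in the $\|\cdot\|_0$-closure of $\mathcal C$. Indeed, $\nu$ is then the unique element of minimum norm in that closed convex set, and all the claims follow.

*Truncation.* Let $\chi$ be smooth, compactly supported and equal to one near $0$. Put $\nu^R=\chi(\cdot/R)\nu$. For a Schwartz function $\tau$ determined by $\chi$,
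$$\hat\nu^R(\omega)=\int\hat\nu(\omega-\zeta/R)\,\tau(\zeta)\,d\zeta.$$
Let $G_R(\vartheta)=\hat\nu^R(\vartheta/R)=\int\hat\nu(\omega)R^d\tau(\vartheta-R\omega)\,d\omega$. For any multi-index $\gamma$, any large $M$ and $\|\vartheta\|\le1$,
$$|\partial^\gamma G_R(\vartheta)|\le CR^{-\kappa}\int\frac{|\hat\nu(\omega)|}{\|\omega\|^{b}}\cdot\frac{R^{d/2}\|R\omega\|^b}{(1+\|R\omega\|)^M}\,d\omega=o(R^{-\kappa}). \tag{11}$$
The last step holds because the first factor in the integrand is in $L^2$ and the second tends weakly to zero in $L^2$.

Next put $W_R(\omega)=(R^{-1}+\|\omega\|)^{-b}$. We claim that
$$\|(\hat\nu^R-\hat\nu)W_R\|_{L^2}\to0. \tag{12}$$
Since $W_R(\omega)\le(1+\|\zeta\|)^bW_R(\omega-\zeta/R)$, Minkowski's inequality bounds the left side by $C\|\nu\|_0$, uniformly in $R$. By density, it is enough to check (12) when $\hat\nu$ is smooth and compactly supported away from $0$. In that case $\nu$ is a Schwartz function, and the left side is at most $CR^b\|\{1-\chi(\cdot/R)\}\nu\|_{L^2}$, which tends to zero.

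*Moment correction.* Fix nonzero points $z_1,\dots,z_{d_p}$ on which interpolation by $\mathcal P$ is unique. By (8), $\mathcal X$ has points at $Rz_i+o(R)$. For large $R$, let $\lambda^R$ be the measure on these points that agrees with $\nu^R$ on $\mathcal P$. The integrals of $(x/R)^\gamma$ against $\nu^R$ are, up to powers of $i$, derivatives of $G_R$ at zero. So (11) shows that $\lambda^R$ has total variation $o(R^{-\kappa})$. By construction, $\nu^R-\lambda^R\in\mathcal C$.

On $\|\omega\|\le1/R$, Taylor's theorem and (11) give
$$|\hat\nu^R-\hat\lambda^R|\le o(R^{-\kappa})\,\|R\omega\|^{p+1}.$$
The integral of its square against $f_0$ over this region is $o(1)$, as is that of $|\hat\nu|^2$. On $\|\omega\|>1/R$ we have $f_0\le CW_R^2$, so (12) controls $\hat\nu^R-\hat\nu$. The contribution of $\hat\lambda^R$ there is $o(R^{-2\kappa})O(R^{2\kappa})=o(1)$. Hence $\|\nu^R-\lambda^R-\nu\|_0\to0$. ∎

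#### Proof of Theorem 3

*The local limit.* Let $s\to s^\star$ and $r\to0$ in any manner. Write $Z(g(s)+t)=\int e^{i\omega\cdot t}\mathcal M(d\omega)$, and define
$$P(t)=\int_{\|\omega\|\le1/r}\sum_{l=0}^p\frac{(i\omega\cdot t)^l}{l!}\,\mathcal M(d\omega),\qquad T_r(x)=\frac{Z(g(s)+rx)-P(rx)}{r^\kappa}.$$
The process $T_r$ is centered and Gaussian, with covariance $\int K_x\overline{K_{x'}}f_r$, where
$$K_x(\omega)=e^{i\omega\cdot x}-1\{\|\omega\|\le1\}\sum_{l=0}^p\frac{(i\omega\cdot x)^l}{l!}.$$
By dominated convergence, $T_r$ converges along convergent lists of points to the Gaussian process $T_0$ defined in the same way from $f_0$. A contrast $\nu$ of $T_0$ has variance $\|\nu\|_0^2$.

By (7), on balls of radius $O(r)$ the derivatives of $P$ of order $l\le p$ are $O_{\mathsf P}(1)$ if $l<\kappa$, and $O_{\mathsf P}\{r^{\kappa-l}\log(1/r)\}$ otherwise. Put
$$R_r(x)=\psi\big(s+rx,\ P\{g(s+rx)-g(s)\}\big).$$
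On bounded sets, each derivative of $R_r$ of order $p+1$ is a finite sum of terms of the form
$$O_{\mathsf P}(r^{p+1})\prod_iD^{l_i}P,\qquad 1\le l_i\le p,\qquad\sum_il_i\le p+1.$$
If every $l_i<\kappa$, such a term is $O_{\mathsf P}(r^{p+1})$. Otherwise some factor $r^{l_i}D^{l_i}P$ is $O_{\mathsf P}\{r^\kappa\log(1/r)\}$. Because $l_i\le p$, the remaining factors then contribute a further positive power of $r$. In both cases the term is $o_{\mathsf P}(r^\kappa)$. Thus $R_r$ differs from its Taylor polynomial $P_r\in\mathcal P$ by $o_{\mathsf P}(r^\kappa)$.

Let $a=\partial_z\psi\{s^\star,Z(g(s^\star))\}>0$. The mean value theorem now gives
$$\frac{Y(s+rx)-P_r(x)}{ar^\kappa}=T_r\Big(\frac{g(s+rx)-g(s)}r\Big)+o_{\mathsf P}(1). \tag{13}$$
The local limit is therefore $T(x)=T_0(Ax)$, where $A$ is the derivative of $g$ at $s^\star$. Linearly independent contrasts have a joint density because $f_0>0$. The location is typical because the convergence holds for arbitrary $s\to s^\star$.

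The contrasts of $T$ are jointly Gaussian and stationary. By the Riemann–Lebesgue lemma, the covariance of one contrast with a distant translate of another tends to zero. They are therefore mixing, and $T$ is ergodic.

*The MSCP interval.* Fix a large $k$ and apply Lemma 2 to the probability in the theorem. Pass to a further subsequence on which the rescaled designs converge to some $\mathcal X$, and the rescaled neighbors to $x_1,\dots,x_k$. Let $\Sigma$ be the covariance matrix of $e$ for $T$ on $(0,x_1,\dots,x_k)$. Then
$$\sigma_k^2=\Sigma_{00}-\Sigma_{01}\Sigma_{11}^{-1}\Sigma_{10}$$
is the least variance of a contrast $T(0)-\sum_{i\le k}c_iT(x_i)$. Denote the optimal weights by $c$.

Lemmas 1 and 2 give $\widehat\Sigma\to\Sigma/\operatorname{tr}\Sigma$ in probability, and rescaling $\widehat\Sigma$ does not change (5). Under $Q$, the score $\Delta(\Sigma,\cdot)$ is $\sigma_k/\sqrt q$ times a Student variable with $q$ degrees of freedom. Let $t_{q,\alpha}$ be that variable's upper $\alpha/2$ quantile.

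The error $Y(s^\star)-\hat\mu$ is a contrast whose weights converge in probability to $c$. Choose deterministic weights $c_n\to c$ for which
$$\xi_n=\rho_n^{-\kappa}\Big\{Z(g(s^\star))-\sum_{i\le k}c_{n,i}Z(g(s_i))\Big\}$$
is a contrast at the deformed sites. Then $\mathsf E\xi_n^2\to\sigma_k^2$, and (13) gives $\{Y(s^\star)-\hat\mu\}/(a\rho_n^\kappa)=\xi_n+o_{\mathsf P}(1)$. Hence the endpoints of $\{\Gamma^\alpha-Y(s^\star)\}/(a\rho_n^\kappa)$ are
$$-\xi_n\pm\sigma_kt_{q,\alpha}S_n+o_{\mathsf P}(1),\qquad S_n\to(\chi_q^2/q)^{1/2}\ \text{ in distribution}. \tag{14}$$

*The oracle interval.* Since $\psi$ is strictly increasing in $z$, the oracle interval is the image under $\psi(s^\star,\cdot)$ of the Kriging interval for $Z(g(s^\star))$. Let $\rho_n^\kappa\xi_n^{\rm or}$ be the corresponding Kriging error. The rescaled deformed designs converge to $A\mathcal X$, so Lemma 3 gives $\mathsf E(\xi_n^{\rm or})^2\to\sigma_\infty^2>0$. With the same centering and scaling as in (14), the oracle endpoints are
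$$-\xi_n^{\rm or}\pm\sigma_\infty z_\alpha+o_{\mathsf P}(1). \tag{15}$$
The Kriging error is orthogonal to the observed values of $Z$, so
$$\mathsf E(\xi_n-\xi_n^{\rm or})^2\to\sigma_k^2-\sigma_\infty^2. \tag{16}$$

*Letting $k$ grow.* As $k\to\infty$, we have $t_{q,\alpha}\to z_\alpha$ and $\chi_q^2/q\to1$ in probability. By (14)–(16), it remains to show that $\sigma_k/\sigma_\infty\to1$ uniformly over the compact family of limit sets.

Take $k_l\to\infty$ and limit sets $\mathcal X_l\to\mathcal X$. Choose $n_l\to\infty$ so that the rescaled design is within $1/l$ of $\mathcal X_l$, and the rescaled oracle variance is within $1/l$ of $\sigma_\infty^2(\mathcal X_l)$. Lemma 3 applied along $n_l$ shows that
$$\sigma_\infty(\mathcal X_l)\to\sigma_\infty(\mathcal X)>0.$$
Any contrast on $\mathcal X\cup\{0\}$ can be perturbed onto $\mathcal X_l\cup\{0\}$, as in the upper bound of Lemma 3, and it eventually uses only the $k_l$ nearest points. Hence $\limsup_l\sigma_{k_l}(\mathcal X_l)\le\sigma_\infty(\mathcal X)$. Since $\sigma_k\ge\sigma_\infty$, the required uniform convergence follows. ∎

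#### Proof of Proposition 2

Take $p$ with $p+1>\kappa$, and let $\mathcal X=\mathbb Z^d+(\frac12,\dots,\frac12)$. By Lemma 3, the Kriging weights converge to numbers $c_x$, $x\in\mathcal X$, that depend only on $f_0$. By symmetry, $c_x=c_{-x}$. They are not all zero, since $\int f_0=\infty$ while $\sigma_\infty<\infty$.

Choose $x_1$ with $c_{x_1}\ne0$. Let $\varphi$ be smooth and even, supported within distance $1/4$ of $\{x_1,-x_1\}$, with $c_{x_1}\varphi(x_1)<0$. It vanishes on $\mathbb Z^d$ and on the rest of $\mathcal X$. Put $\varphi_n(s)=n^{-2\kappa}\varphi(ns)$.

The spectral density of $\varphi_n$ is a real Schwartz function. Its absolute value is at most
$$Cf(\omega)\min(t^{2b},t^{-1}),\qquad t=(1+\|\omega\|)/n.$$
After multiplying $\varphi$ by a small positive constant, these absolute values sum to at most $f/2$ along any sequence with $n_{l+1}\ge2n_l$. Let $K_0$ be the Matérn covariance, and put $K_l=K_0+\sum_{i\le l}\varphi_{n_i}$ for $l\le\infty$. Each $K_l$ is a covariance with spectral density between $f/2$ and $3f/2$. For finite $l$, it satisfies (7) with the same $f_0$.

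We choose the $n_l$ inductively. Adding $\varphi_n$ to $K_{l-1}$ changes neither the law of the data on $\mathcal S_n$ nor the variance of $Y(0)$. It does change the mean squared error of the $K_{l-1}$-Kriging predictor, from $n^{-2\kappa}\{\sigma_\infty^2+o(1)\}$ to $n^{-2\kappa}\{\tilde\sigma^2+o(1)\}$, where
$$\tilde\sigma^2=\sigma_\infty^2-4c_{x_1}\varphi(x_1)>\sigma_\infty^2.$$
Fix $c>0$, independently of $l$ and of the method, so that
$$2\Phi\{(1+2c)z_\alpha\sigma_\infty/\tilde\sigma\}-1<1-\alpha-2c.$$
By hypothesis, for large $n$ the interval $\Gamma_n$ lies inside the $K_{l-1}$-oracle interval widened by the factor $1+2c$, except with probability less than $c$. This event does not involve $Y(0)$, so it has the same probability under $K_{l-1}+\varphi_n$. For a sufficiently large $n_l\ge2n_{l-1}$, the coverage of $\Gamma_{n_l}$ under $K_l$ is therefore at most $1-\alpha-c$.

Also take $n_l$ so large that $\varphi_{n_l}$ is supported in $\{\|s\|<1/(2n_{l-1})\}$. Then later perturbations leave the joint law on $\mathcal S_{n_l}\cup\{0\}$ unchanged. Under $K_\infty$, the coverage is at most $1-\alpha-c$ at every $n_l$. ∎
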